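\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hist}{\mathcal{H}_{t-1}}
\newcommand{\regret}{{\rm Regret}}
\newcommand{\At}{\tilde{A}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{example}{Example}
\title{Satisficing Thompson Sampling and the Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satisficing Thompson sampling plays each action with the posterior probability that it equals a fixed, near-optimal target. Russo and Van Roy asked whether it attains $O(\sqrt T)$ regret in the infinite-armed bandit with a uniform prior, as their simulations suggest. We show that with binary rewards it does not. With the best tolerance, its regret is $(1+o(1))\sqrt{2T\log\log T}$. The uniform prior is critical: the extra factor vanishes when near-optimal arms are polynomially rarer, and becomes a power of $\log T$ when they are polynomially more common. We then determine how much a different target can help. Over all targets, including those that depend on future rewards, the least regret of probability matching is $(2+o(1))\sqrt T$, which exceeds the regret of the best policy by a factor of $\sqrt2$. Our bounds hold for both discounted and finite horizons.
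\end{abstract}

\section{Introduction}
Herbert Simon distinguished two ways to satisfice \cite{simon}. One can simplify a problem and solve it exactly, or keep the problem and accept a solution that is good enough. An agent facing more arms than it has time to try has the same choice. It can look for the best of a few arms, or for the first arm that meets a tolerance. Russo and Van Roy \cite{rvr} gave a framework that covers both. The agent fixes a \emph{satisficing action} $\At$ and in each period plays a sample from the posterior distribution of $\At$. This algorithm is satisficing Thompson sampling (STS). The following example is the subject of an open question in their paper.

\begin{example}{\bf (Infinite-Armed Bandit With Binary Rewards)}\label{ex:uniform}
Arms $a=1,2,\ldots$ have independent means $\theta_a$, uniform on $[0,1]$. A pull of arm $a$ pays $1$ with probability $\theta_a$ and $0$ otherwise. Over $T$ periods, the least possible regret is asymptotic to $\sqrt{2T}$ \cite{berry,bonald}. STS with tolerance $D$ targets the first arm with $\theta_a\geq 1-D$.
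\end{example}

The information-theoretic analysis of \cite{rvr} bounds the regret of STS in this example by $\tilde O(T^{2/3})$. Section 7.5 of that paper reports simulations pointing to the rate $\sqrt T$ under a uniform prior and leaves a proof open. There is a plausible argument for this rate. The target loses about $TD/2$, it lies among the first $1/D$ arms or so, and each bad arm should cost a constant to reject.

That argument overlooks what STS does while it waits. Informally, a satisfactory arm with $n$ successes and no failures has posterior probability about $nD$ of being satisfactory, so it is pulled at a rate of at most about $nD$. It stands out only when $n$ is of order $1/D$, which takes about $\sum_{n\le 1/D}1/(nD)\approx\log(1/D)/D$ periods. Until then, the posterior probability that the target lies beyond arm $k$ stays near $e^{-kD}$. By that time STS has therefore tried about $\log\log(1/D)/D$ arms, nearly all of them \emph{after} the one it is looking for. Each costs about one unit of regret.

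\subsection{Our Contributions.}
We prove that this overshoot determines the regret of STS, and we find the limit of what any other choice of satisficing action can achieve. For Example \ref{ex:uniform}, the asymptotic regrets are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Best policy & $\sqrt{2T}$ & \cite{berry,bonald}\\
Probability matching with the best target & $\sqrt{4T}$ & Theorem \ref{thm:all}\\
Thompson sampling on the first $k$ arms, best $k$ & between $\sqrt{4T}$ and $\sqrt{8T}$ & Theorem \ref{thm:all}\\
STS with the first satisfactory arm, best $D$ & $\sqrt{2T\log\log T}$ & Theorem \ref{thm:first}\\
\hline
\end{tabular}
\end{center}
The last row answers the open question in the negative. The third shows that another satisficing action from the framework of \cite{rvr} restores the rate $\sqrt T$. The second shows that no satisficing action restores the optimal constant.

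We treat all priors with $\Prob(\theta_a\geq1-u)\sim cu^\beta$ as $u\downarrow0$. The first satisfactory arm gives the optimal order of regret if and only if $\beta>1$. For every $\beta\le1$ we obtain exact constants, both for that target and for the best one. Both lower bounds follow from a single inequality, Theorem \ref{thm:general}. It says that probability matching must settle which arms it will consider before any policy could know whether a good arm is among them.

\subsection{Related approaches.}
Berry et al.\ \cite{berry} proved the lower bound $\sqrt{2T}$ for Example \ref{ex:uniform}. Bonald and Prouti\`ere \cite{bonald} attained it with their two-target algorithm and treated general $\beta$, and Chan and Hu \cite{chan} extended these results beyond binary rewards. These policies examine one arm at a time and do not match probabilities. Our best target borrows the first stage of the two-target algorithm, which discards arms that fail early. The harmonic sum behind our lower bound also explains the $T/\log T$ regret of the one-failure rule in \cite{berry}.

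Wang, Audibert and Munos \cite{wang} run a confidence-bound algorithm on a subsample of arms. Bayati et al.\ \cite{bayati} prove $\tilde O(\sqrt T)$ bounds for subsampled confidence-bound and greedy policies, and study subsampled Thompson sampling by simulation. Overman and Bayati \cite{overman} prove such a bound for softmax policies. These guarantees carry logarithmic factors, which are larger than the effect studied here.

Sellke and Valiant \cite{sellke} show that, with independent arms, Thompson sampling selects a suboptimal arm at most twice as often in expectation as any other policy. Like us, they allow the designated arm to depend on the arms' observation sequences. Their criterion counts all mistakes equally, so it does not yield a comparison of regrets. We know of no earlier lower bound that separates STS from the optimal policy in Example \ref{ex:uniform}.

\section{Problem Formulation.}
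The means $\theta_1,\theta_2,\ldots$ are independent and identically distributed on $[0,1]$. We call $x_a=1-\theta_a$ the \emph{gap} of arm $a$ and write $\nu$ for its law. We assume that for some $c,\beta>0$,
\begin{equation}\label{eq:prior}
\delta(u):=\nu([0,u])\sim cu^\beta\qquad\text{as }u\downarrow0 .
\end{equation}
The uniform prior has $c=\beta=1$. Given $\theta$, arm $a$ has a \emph{row} of independent Bernoulli$(\theta_a)$ rewards, independent of the other rows. Its $n$th pull reveals the $n$th entry. A zero reward is a \emph{failure}. A policy $\psi$ selects $A_t$, for $t=0,1,\ldots$, using the history $\hist$ of earlier actions and rewards, and private randomness that is independent of everything else.

The supremal mean reward is $1$, so we define
\[
\regret(T,\psi)=\sum_{t=0}^\infty w_t\,\E[x_{A_t}].
\]
The weights are either $w_t=\alpha^t$ with $T=1/(1-\alpha)$, which gives the discounted regret of \cite{rvr}, or $w_t=\mathbf 1(t<T)$ with $T$ an integer. Our results hold for both. The proofs use only that $w_t\in[0,1]$ is nonincreasing and
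\[
\sum_t w_t=T,\qquad \sum_t t\,w_t\le T^2,\qquad w_t\geq1-t/T .
\]

Our benchmark is
\[
V_T=\left(\frac{1+\beta}{c}\right)^{\gamma}T^{\beta\gamma},\qquad\text{where }\gamma=\frac1{1+\beta}\text{ and }\beta\gamma=1-\gamma .
\]
For the uniform prior, $V_T=\sqrt{2T}$. With a finite horizon and a gap density asymptotic to $c\beta u^{\beta-1}$, the least regret of any policy is asymptotic to $V_T$ \cite{bonald,chan}. The appendix verifies that regret at most $(1+o(1))V_T$ is attainable under \eqref{eq:prior} for both choices of weights. We will use the following identity, valid for each $L>0$:
\begin{equation}\label{eq:min}
\min_{D>0}\left\{\frac{\beta\,TD}{1+\beta}+\frac{L}{cD^\beta}\right\}=L^\gamma V_T,\qquad\text{attained at }D=L^\gamma V_T/T .
\end{equation}

\subsection*{Additional Notation.}
An arm is \emph{tested} once it has been pulled, and is \emph{$u$-good} if $x_a\le u$. Under any policy, the pairs consisting of an arm's gap and its row are independent across arms given $\hist$, and the conditional law of each depends only on that arm's observed rewards. In particular, an arm pulled for the first time is a fresh draw from the prior.

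We write $\E[X;B]$ for $\E[X\mathbf 1_B]$. Constants denoted by $C$ depend only on $\nu$ and may change from line to line. For $x\sim\nu$, let
\[
s_n=\E[(1-x)^n],\qquad \bar x(u)=\E[x\mid x\le u],\qquad
h(u)=\begin{cases}u^{\beta-1},&\beta<1,\\ \log(1/u),&\beta=1,\\ 1,&\beta>1.\end{cases}
\]
Thus $s_n$ is the probability that a row begins with $n$ successes, and $s_0=1$. Since $\delta(u)\asymp u^\beta$ on $(0,1]$, integration by parts and \eqref{eq:prior} give
\begin{equation}\label{eq:facts}
s_n\asymp n^{-\beta}\quad(n\ge1),\qquad \bar x(u)\sim\frac{\beta u}{1+\beta}\quad(u\downarrow0),\qquad \int_{(u,1]}\frac{\nu(dy)}{y}\le Ch(u)\quad(u\le1/e).
\end{equation}

\section{Satisficing Actions and Probability Matching.}
A \emph{target} is an arm $\At$ determined by $\theta$, the rows, and independent exogenous randomness. We call it \emph{parametric} if it does not use the rows. The satisficing actions of \cite{rvr} are the parametric targets. Targets may depend on $T$.

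A policy \emph{matches} $\At$ if $\Prob(A_t=a\mid\hist)=\Prob(\At=a\mid\hist)$ for every $t$ and every arm $a$ tested before period $t$. Playing a posterior sample of $\At$ is one such policy. The definition leaves the choice among untested arms free, which makes our lower bounds more general. We use it through one identity. If a set $S$ of tested arms and numbers $z_a\geq0$, $a\in S$, are determined by $\hist$, then
\begin{equation}\label{eq:match}
\E[z_{A_t};A_t\in S]=\E[z_{\At};\At\in S].
\end{equation}

Three targets will appear. The first is the one studied in \cite{rvr}.

\begin{example}[first satisfactory arm]\label{ex:first}
For $D\in(0,1]$, let $\At=\min\{a:x_a\le D\}$, and let $\hat A_t$ be a sample from its posterior. Literal probability matching plays $\hat A_t$. The implementation in Section 7.1 of \cite{rvr} orders arms by when they were first tested. This amounts to playing $\hat A_t$ if it is tested and the lowest-numbered untested arm otherwise. We write $\psi_D$ for either version. Both match $\At$, and both satisfy $A_t\le\hat A_t$.
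\end{example}

The second solves a simplified problem exactly.

\begin{example}[best of $k$]\label{ex:best}
Let $\At$ be the arm with the smallest gap among $1,\ldots,k$, with ties broken by index. Playing a posterior sample of this parametric target is Thompson sampling on the first $k$ arms.
\end{example}

The third adds a screening test, so that one early failure is enough to rule an arm out.

\begin{example}[screened best of $k$]\label{ex:screen}
Among the arms $a\le k$ whose rows begin with $m$ successes, let $\At$ be the one with the smallest gap, with ties broken by index. If there is none, let $\At=1$. To sample from its posterior, one samples the $k$ means and then the unobserved entries among the first $m$ of each row.
\end{example}

\section{A General Lower Bound.}
This section bounds the quality of a target in terms of the regret spent early on. The first subsection concerns arbitrary policies, and the second brings in probability matching.

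\subsection{Counting Success Runs.}
Fix a policy and a time $t\geq1$. Let $n_a$ be the number of pulls of arm $a$ before period $t$, and let
\[
F_t=\sum_{r<t}\E[x_{A_r}]
\]
be the expected number of failures before period $t$. For $n\geq1$, let $J_n$ be the expected number of arms with $n_a\geq n$ whose first $n$ pulls are successes, and put $g_n=J_n/s_n$.

\begin{lemma}[Success runs]\label{lem:runs}
The expected number of arms tested before period $t$ is $g_1$. For all $n\geq1$ and $u\in(0,1]$,
\[
g_n\le\min\left\{\frac{F_t}{1-s_n},\ \frac{t}{s_1+\cdots+s_n}\right\}
\qquad\text{and}\qquad
\E\,\#\{a:x_a\le u,\ n_a\geq n\}\le\delta(u)\,(g_n+nu\,g_1).
\]
\end{lemma}
\begin{proof}
Let $P_n$ be the expected number of pulls before period $t$ of an arm whose record at that moment is exactly $n-1$ successes and no failures. Such a pull succeeds with conditional probability $s_n/s_{n-1}$, so $g_n=P_n/s_{n-1}$. The case $n=1$ is the first claim. Since $P_{n+1}\le J_n$, the sequence $(g_n)$ is nonincreasing. The pulls counted by $P_i$ produce $g_i(s_{i-1}-s_i)$ failures in expectation. Hence
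\[
F_t\geq\sum_{i\le n}g_i(s_{i-1}-s_i)\geq g_n(1-s_n),\qquad t\geq\sum_{i\le n}J_i\geq g_n\sum_{i\le n}s_i .
\]
At a pull counted by $P_n$, the conditional probability that the arm is $u$-good is at most $\delta(u)/s_{n-1}$. So the expected number of $u$-good arms that begin with $n$ observed successes is at most $\delta(u)g_n$. Any other $u$-good arm with $n_a\geq n$ has a failure among the first $n$ entries of its row. A newly tested arm is $u$-good and has such a failure with probability at most $\delta(u)\,nu$, which gives the last term.
\end{proof}

\subsection{A Tail Bound for Every Target.}
When $\beta\le1$ the series $\sum s_n$ diverges. Lemma \ref{lem:runs} then says that it takes much longer than $1/\delta(u)$ periods to pull a $u$-good arm many times. The next theorem shows the consequence for probability matching. After $F_t$ early failures in expectation, its actions are essentially no better than the best of $F_t$ arms chosen in advance.

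\begin{thm}\label{thm:general}
Let $\beta\le1$ and $\epsilon\in(0,1)$. There are constants $u_\epsilon,C_\epsilon>0$, depending only on $\nu$ and $\epsilon$, with the following property. Take any target $\At$, any policy that matches it, any $u\in(0,u_\epsilon]$, and any integer $t$ with $1\le t\le h(u)^{1-\epsilon}/\delta(u)$. If $B=\At$, or $B=A_{t'}$ for some $t'\geq t$, then
\[
\Prob(x_B>u)\geq(1-\epsilon)\exp\big(-(1+\epsilon)\,\delta(u)F_t\big)-C_\epsilon\frac{F_t}{t}.
\]
\end{thm}
\begin{proof}
Write $\delta=\delta(u)$. Choose $j$ with $1/(1-s_j)\le1+\epsilon/3$, and set $C_\epsilon=j/(1-s_1)\geq1$. We may assume that $\delta F_t\le\log(1/u)$. Otherwise the exponential term is less than $u$, while $F_t/t\geq\delta F_t/h(u)\geq u$ for small $u$, and there is nothing to prove. Let $S=\{a:n_a\geq j\}$.

\medskip\noindent{\bf Step 1: The policy is committed to $S$.}
For $r<t$, let $S_r\subseteq S$ be the set of arms pulled at least $j$ times before period $r$. By \eqref{eq:match},
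\[
\Prob(B\notin S)=\Prob(\At\notin S)\le\Prob(\At\notin S_r)=\Prob(A_r\notin S_r).
\]
Each tested arm accounts for at most $j$ periods $r$ with $A_r\notin S_r$. Averaging over $r<t$ and using Lemma \ref{lem:runs} gives
\begin{equation}\label{eq:commit}
\Prob(B\notin S)\le jg_1/t\le C_\epsilon F_t/t .
\end{equation}

\noindent{\bf Step 2: No arm stands out yet.}
Let $p_a=\Prob(x_a\le u\mid\hist)$ and $m=\lceil 1/(u\log^2(1/u))\rceil$. By monotonicity of likelihood ratios, for a given number of pulls, $p_a$ is largest when all of them are successes. So every arm with $n_a<m$ has
\[
p_a\le\delta/s_m\le C(mu)^\beta .
\]
For the other arms, put $Y=\sum_{a:\,n_a\geq m}p_a$. Then $\E[Y]$ is the expected number of $u$-good arms with $n_a\geq m$. By Lemma \ref{lem:runs},
\[
\E[Y]\le\frac{h(u)^{1-\epsilon}}{s_1+\cdots+s_m}+\frac{mu\log(1/u)}{1-s_1}.
\]
The sum $s_1+\cdots+s_m$ is of order $\log m$ if $\beta=1$ and of order $m^{1-\beta}$ if $\beta<1$. Both displayed bounds therefore tend to zero with $u$. Hence there is $\eta=\eta(u)\to0$, independent of the policy and of $t$, such that $\E[Y]\le\eta^2$ and $p_a\le\eta$ whenever $n_a<m$. By Markov's inequality, the event $G$ that $p_a\le\eta$ for all $a$ has probability at least $1-\eta$.

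\medskip\noindent{\bf Step 3: The set $S$ may contain no good arm.}
Put $X=\sum_{a\in S}p_a$. For small $u$, Lemma \ref{lem:runs} gives
\[
\E[X]\le\delta(g_j+ju\,g_1)\le(1+\epsilon/2)\,\delta F_t .
\]
On $G$ we have $1-p_a\geq\exp(-p_a/(1-\eta))$. The gaps are independent given $\hist$, so Jensen's inequality conditional on $G$ yields
\[
\Prob(S\text{ has no $u$-good arm})=\E\prod_{a\in S}(1-p_a)
\geq\Prob(G)\exp\left(-\frac{\E[X]}{(1-\eta)\Prob(G)}\right).
\]
For small $u$, the right side is at least $(1-\epsilon)\exp(-(1+\epsilon)\delta F_t)$. If $S$ has no $u$-good arm and $B\in S$, then $x_B>u$. Subtracting \eqref{eq:commit} completes the proof.
\end{proof}

\section{Application to the First Satisfactory Arm.}
The first satisfactory arm has $\Prob(x_{\At}>D)=0$. Theorem \ref{thm:general} permits this only if $\delta(D)F_t$ is at least about $\log h(D)$. The next theorem, proved in Subsection \ref{sub:first}, shows that this is the entire cost of exploration to first order. Define
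\[
L_T=\log\log T\quad\text{if }\beta=1,\qquad L_T=\frac{1-\beta}{1+\beta}\log T\quad\text{if }\beta<1 .
\]

\begin{thm}\label{thm:first}
Let $T\to\infty$. If $\beta\le1$, then for any tolerances $D=T^{-\gamma+o(1)}$,
\begin{equation}\label{eq:formula}
\regret(T,\psi_D)\sim\frac{\beta\,TD}{1+\beta}+\frac{L_T}{cD^\beta},
\end{equation}
and
\[
\inf_{0<D\le1}\regret(T,\psi_D)\sim L_T^{\gamma}\,V_T .
\]
In particular, the infimum is asymptotic to $\sqrt{2T\log\log T}$ for the uniform prior. If $\beta>1$, the infimum is $\Theta(V_T)$.
\end{thm}

The simulations in \cite{rvr} use $D=3/\sqrt T$, for which \eqref{eq:formula} gives regret asymptotic to $\frac13\sqrt T\log\log T$. Their horizons run from $e^5$ to $e^{10.5}$. Over this range $\log\log T$ moves only from $1.61$ to $2.35$, so it is unsurprising that the simulations show a slope close to $1/2$ on a logarithmic scale. Observation noise is essential here, since with noiseless rewards STS does attain $O(\sqrt T)$ \cite[Appendix A]{rvr}.

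\section{Application to the Choice of Satisficing Action.}
A target can avoid the overshoot by accepting whatever a fixed set of arms has to offer. For $\beta\le1$, the next theorem shows that this is asymptotically the best that probability matching can do. Its proof is in Subsection \ref{sub:all}. With $\Gamma$ denoting Euler's gamma function, let
\[
\rho_\beta=\Gamma(2+1/\beta)^{\beta/(1+\beta)} .
\]

\begin{thm}\label{thm:all}
Let $\beta\le1$. As $T\to\infty$,
\[
\inf_{\At}\ \inf_{\psi\ \mathrm{matching}\ \At}\regret(T,\psi)\sim\rho_\beta V_T,
\]
and the screened best of $k$, with suitable $k$ and $m$, attains this asymptotically. Thompson sampling on the first $k$ arms, with suitable $k$, has regret at most $(2^\gamma+o(1))\rho_\beta V_T$.
\end{thm}

The factor $\rho_\beta$ is the price of probability matching. It equals $\sqrt2$ for the uniform prior, and by Stirling's formula it grows like $1/(e\beta)$ as $\beta\to0$.

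These results also bear on the use of rate-distortion theory to choose a satisficing action. Under the uniform prior, compare the first satisfactory arm with the best of $k=\lceil2/D\rceil$ arms. Both have expected gap asymptotic to $D/2$. Their mutual informations with $\theta$ are $\log(1/D)+1+o(1)$ and $\log(1/D)+\log2+o(1)$, which differ in the limit by less than a third of a nat. Yet for $D\asymp T^{-1/2}$, the first has regret of order $\sqrt T\log\log T$ by \eqref{eq:formula}, and the second has regret $O(\sqrt T)$ by \eqref{eq:bestk} below.

\section{Proofs of the Regret Asymptotics.}
We begin with two tools for the upper bounds. One reduces regret to counting the arms that fail once or twice. The other counts the arms that STS tests.

\subsection{Counting Failures.}
Let $N$ be a random horizon, independent of everything else, with $\Prob(N>t)=w_t$. Regret is then the expected number of failures in periods $t<N$. Let $K_0$ be the expected number of arms tested in these periods. For $f\geq1$, let $K_f$ be the expected number of arms that fail at least $f$ times in them, so that $K_0\geq K_1\geq K_2\geq\cdots$. Write $\sigma_{a,f}$ for the position of the $f$th failure in the row of arm $a$, and put $f_T=\lceil\log^2T\rceil$.

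\begin{lemma}[Failure counts]\label{lem:fail}
Let $\psi$ match $\At$. For all integers $f,m\geq1$ and $k_0\geq0$,
\begin{equation}\label{eq:Kf}
K_{f+1}\le k_0+K_0\,\Prob(\sigma_{1,f}>m)+T\,\Prob(\At>k_0,\ \sigma_{\At,f}\le m).
\end{equation}
Moreover, for each $\eta\in(0,1)$ and all $T$ large enough in terms of $\eta$,
\begin{equation}\label{eq:upper}
\regret(T,\psi)\le(1+\eta)^2\,T\,\E[x_{\At}]+\sum_{f=1}^{f_T}K_f+1 .
\end{equation}
\end{lemma}
\begin{proof}
The first two terms in \eqref{eq:Kf} count the arms $a\le k_0$ and the tested arms with $\sigma_{a,f}>m$. Let $S_t$ be the set of arms $a>k_0$ for which $\hist$ already shows $f$ failures within the first $m$ pulls. Any remaining arm that fails $f+1$ times must be pulled in a period $t<N$ in which it belongs to $S_t$. By \eqref{eq:match}, the expected number of such pulls is $\sum_tw_t\Prob(\At\in S_t)$, which is at most the third term.

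For \eqref{eq:upper}, the first $f_T$ failures of all arms together contribute $\sum_{f\le f_T}K_f$. The other failures contribute $\sum_tw_t\E[x_{A_t};A_t\in U_t]$, where $U_t$ is the set of arms with at least $f_T$ failures before period $t$. The estimate $z_a=f_T/\sigma_{a,f_T}\in(0,1]$ is determined by $\hist$ when $a\in U_t$.

Call arm $a$ \emph{atypical} if $z_a/x_a\notin[(1+\eta)^{-1},1+\eta]$. This requires at least $f_T$ failures among the first $\lfloor f_T/((1+\eta)x_a)\rfloor$ entries of its row, or fewer than $f_T$ among the first $\lfloor(1+\eta)f_T/x_a\rfloor$. By Chernoff's bound, for large $T$ this has probability at most $\epsilon_T=2e^{-c_\eta f_T}$, where $c_\eta>0$ does not depend on $x_a$. So the probability that some arm tested before period $t$ is atypical is at most $t\epsilon_T$. By \eqref{eq:match},
\begin{align*}
\E[x_{A_t};A_t\in U_t]&\le(1+\eta)\,\E[z_{A_t};A_t\in U_t]+t\epsilon_T\\
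&=(1+\eta)\,\E[z_{\At};\At\in U_t]+t\epsilon_T\ \le\ (1+\eta)^2\,\E[x_{\At}]+3t\epsilon_T .
\end{align*}
Sum with the weights $w_t$ and note that $3T^2\epsilon_T\to0$.
\end{proof}

A row with at most one failure among its first $m$ entries has none in one of two disjoint blocks of length $\lfloor m/2\rfloor$. A parametric target is independent of the rows given $\theta$. For such a target, \eqref{eq:Kf} with $f=2$ and $k_0=0$ therefore gives $K_3\le2K_0s_{\lfloor m/2\rfloor}+Tm^2\E[x_{\At}^2]$. Taking $m=\lceil T^{\gamma/4}\rceil$, we obtain
\begin{equation}\label{eq:K3}
K_3\le C\left(K_0\,T^{-\beta\gamma/4}+T^{1+\gamma/2}\,\E[x_{\At}^2]\right).
\end{equation}

\subsection{The Number of Arms Tested by STS.}
Lemma 9 of \cite{rvr} bounds the expected number of arms tested in $t$ periods by $2+\log(t)/\delta(D)$. We apply the same reasoning only to the periods in which STS passes over a very good arm. As in the analysis of Thompson sampling by Agrawal and Goyal \cite{agrawal}, these periods are counted by the posterior odds against that arm.

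\begin{lemma}[Tested arms]\label{lem:arms}
For every $\beta>0$ and all sufficiently small $D$, the expected number of arms ever tested by $\psi_D$ is at most $(\log h(D)+C)/\delta(D)$.
\end{lemma}
\begin{proof}
Write $\delta=\delta(D)$ and $h=h(D)\geq1$.

\medskip\noindent{\bf Step 1: A bound for $v$ periods.}
The sample $\hat A_t$ has the same law as $\At$, so $\Prob(A_t>k)\le\Prob(\At>k)\le e^{-\delta k}$. The expected number of arms tested in the first $v$ periods is thus at most $k+ve^{-\delta k}$. With $k=\lceil\log(1+\delta v)/\delta\rceil$, this is at most $(\log(1+\delta v)+2)/\delta$.

\medskip\noindent{\bf Step 2: Reduction to one arm.}
We can realize $\psi_D$ as follows. In each period a token starts at arm $1$. On reaching arm $a$, it stops with probability equal to the current posterior probability that $x_a\le D$, and arm $a$ is then pulled. Otherwise it passes on to arm $a+1$. In the second version of Example \ref{ex:first}, a token always stops at an untested arm. Give each arm its own sequence of uniform random numbers, one for each token that reaches it. What arm $a$ does with its $i$th token is then determined by the triple $\omega_a$ consisting of its gap, row and random numbers. These triples are independent and identically distributed.

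Let $b=\min\{a:x_a\le D/80\}$, so that $\E[b]\le C/\delta$. Let $W$ be the number of tokens that arm $b$ would pass on if it received infinitely many. This is a function of $\omega_b$. The triples $\omega_{b+1},\omega_{b+2},\ldots$ have their original joint law and are independent of $W$. So the arms beyond $b$ experience at most $W$ periods of an independent copy of $\psi_D$. By Step 1, the expected number of arms ever tested is at most
\[
\frac{\E\log(1+\delta W)+C}{\delta}.
\]

\noindent{\bf Step 3: Few tokens pass arm $b$.}
Condition on $x_b$ and the row of arm $b$. Suppose the arm has shown $f$ failures and $s$ successes. The expected number of tokens it passes before its next pull is at most the posterior odds
\[
\frac{\int_{(D,1]}y^f(1-y)^s\,\nu(dy)}{\int_{[0,D]}y^f(1-y)^s\,\nu(dy)}
\le\frac C\delta\int_{(D,1]}\left(\frac{4y}{D}\right)^fe^{-ys/2}\,\nu(dy).
\]
Here we restricted the denominator to $(D/4,D/2]$, which has mass at least $\delta/C$ by \eqref{eq:prior}. We also used $(1-y)/(1-D/2)\le1-y/2\le e^{-y/2}$ for $y\geq D$.

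Let $r_i=\sigma_{b,i}-\sigma_{b,i-1}$, with $\sigma_{b,0}=0$. The states with exactly $f$ failures have distinct values of $s$, each at least $\sum_{i\le f}(r_i-1)$. For $y\in(0,1]$ and $r\geq1$,
\[
\sum_{s\geq0}e^{-ys/2}\le\frac3y,\qquad \frac{4y}{D}\,e^{-y(r-1)/2}\le\frac{4\sqrt e}{D}\cdot\frac{2}{er}\le\frac5{Dr}.
\]
Summing over all states and using \eqref{eq:facts},
\[
\delta\,\E[W\mid x_b,\text{ row of }b]\le C\,h\,Z,\qquad\text{where } Z=1+\sum_{f\geq1}\prod_{i=1}^f\frac5{Dr_i}.
\]
Given $x_b$, the $r_i$ are independent and satisfy $\Prob(r_i\le z\mid x_b)\le x_bz$ for all $z>0$. Hence $\E[r_i^{-1/2}\mid x_b]\le2\sqrt{x_b}$, and
\[
\E\left[\sqrt{5/(Dr_i)}\ \middle|\ x_b\right]\le2\sqrt{5/80}=\frac12 .
\]
The square root is subadditive, so $\E\sqrt Z\le\sum_{f\geq0}2^{-f}=2$. Two applications of Jensen's inequality now give
\[
\E\log(1+\delta W)\le\E\log(1+ChZ)\le\log\big((1+C)h\big)+2\log\E\sqrt Z\le\log h+C .\qedhere
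\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:first}.}\label{sub:first}
Here $\At$ is the first satisfactory arm, so $x_{\At}\le D$ and $\E[x_{\At}]=\bar x(D)$. Write $\delta=\delta(D)$. If $\beta\le1$ and $D=T^{-\gamma+o(1)}$, then $\log h(D)\sim L_T$.

\medskip\noindent{\bf Step 1: Two bounds valid for every tolerance.}
By posterior independence, whenever $\Prob(\At=a\mid\hist)>0$,
\[
\E[x_a\mid\hist,\At=a]=\E[x_a\mid\hist,x_a\le D]\le\E[x_a\mid\hist].
\]
Multiply by $\Prob(\At=a\mid\hist)$, sum over $a$, and take expectations. All untested arms have the same posterior mean, so the right side becomes $\E[x_{A_t}]$. Thus $\E[x_{A_t}]\geq\bar x(D)$ in every period. For each integer $t\in[0,T]$, with $F_0=0$, it follows that
\begin{equation}\label{eq:split}
\regret(T,\psi_D)\geq(1-t/T)\,F_t+(T-t)\,\bar x(D).
\end{equation}
Next, in a period $t\le\frac12\min\{T,1/\delta\}$ we have $w_t\geq1/2$, and the probability that some tested arm is $D$-good is at most $t\delta\le1/2$. So an untested arm is played with probability at least $1/2$, at expected cost $1-s_1$. Combining this with the case $t=0$ of \eqref{eq:split}, we find that for all $\beta$ and $D$,
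\begin{equation}\label{eq:crude}
\regret(T,\psi_D)\geq\frac1C\max\big\{TD,\ \min\{T,D^{-\beta}\}\big\}\geq\frac1C\,T^{\beta\gamma}.
\end{equation}

\noindent{\bf Step 2: The lower bound in \eqref{eq:formula}.}
Let $\beta\le1$ and $D=T^{-\gamma+o(1)}$. Fix $\epsilon\in(0,1/3)$ and set $t=\lfloor h(D)^{1-\epsilon}/\delta\rfloor$. Then $t\le T^{\gamma+o(1)}=o(T)$. Apply Theorem \ref{thm:general} with $u=D$ and $B=\At$. Its left side is zero, so $y=\delta F_t$ satisfies
\[
y\,e^{(1+\epsilon)y}\geq\frac{1-\epsilon}{C_\epsilon}\,\delta t .
\]
Since $\delta t\sim h(D)^{1-\epsilon}\to\infty$, this forces $y\geq(1-3\epsilon)\log h(D)$ for large $T$. Substitute into \eqref{eq:split}, use \eqref{eq:prior} and \eqref{eq:facts}, and let $\epsilon\to0$.

\medskip\noindent{\bf Step 3: The upper bounds.}
Let $D=T^{-\gamma+o(1)}$. By \eqref{eq:K3}, $f_TK_3=o(K_0+TD)$. Letting $\eta\to0$ slowly in \eqref{eq:upper} gives
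\begin{equation}\label{eq:almost}
\regret(T,\psi_D)\le(1+o(1))\big(T\bar x(D)+K_0\big)+K_2 .
\end{equation}
If $\beta>1$, then $K_2\le K_0\le C/\delta$ by Lemma \ref{lem:arms}. The choice $D=T^{-\gamma}$ yields regret $O(V_T)$, and with \eqref{eq:crude} this settles the case $\beta>1$.

If $\beta\le1$, Lemma \ref{lem:arms} gives $K_0\le(1+o(1))L_T/\delta$. Apply \eqref{eq:Kf} with $f=1$, $m=\lceil L_T\rceil$ and $k_0=\lceil\sqrt{L_T}/\delta\rceil$. Since $\Prob(\At>k_0,\sigma_{\At,1}\le m)\le e^{-\delta k_0}mD$,
\[
K_2\le k_0+K_0s_m+TD\,m\,e^{-\sqrt{L_T}}=o(L_T/\delta+TD).
\]
With \eqref{eq:almost}, this proves \eqref{eq:formula}.

\medskip\noindent{\bf Step 4: Optimizing the tolerance.}
Let $\beta\le1$. By \eqref{eq:formula} and \eqref{eq:min}, the tolerance $D=L_T^\gamma V_T/T$ has regret asymptotic to $L_T^\gamma V_T=T^{\beta\gamma+o(1)}$. By \eqref{eq:crude}, any tolerances that do at least as well satisfy $D=T^{-\gamma+o(1)}$. For those, \eqref{eq:formula} and \eqref{eq:min} give regret at least $(1-o(1))L_T^\gamma V_T$.\qed

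\subsection{Proof of Theorem \ref{thm:all}.}\label{sub:all}
For $\kappa>0$, define
\[
\Phi(\kappa)=\int_0^\infty e^{-c\kappa z^\beta}\,dz=\Gamma(1+1/\beta)\,(c\kappa)^{-1/\beta},
\]
and put $\Phi(0)=\infty$. The function $\kappa+\Phi(\kappa)$ is minimized at $\kappa_*=(\Gamma(1+1/\beta)/\beta)^{\beta\gamma}c^{-\gamma}$, where it equals $(1+\beta)\kappa_*$. This gives the first identity below, and replacing $c$ by $c/2$ gives the second:
\begin{equation}\label{eq:kappa}
T^{\beta\gamma}\min_{\kappa}\{\kappa+\Phi(\kappa)\}=\rho_\beta V_T,\qquad
T^{\beta\gamma}\min_{\kappa}\{2\kappa+\Phi(\kappa)\}=2^\gamma\rho_\beta V_T .
\end{equation}

\noindent{\bf Step 1: The lower bound.}
Take a sequence of horizons $T\to\infty$, each with a target and a matching policy $\psi$. It suffices to treat sequences along which $\regret(T,\psi)/T^{\beta\gamma}$ has a finite limit. Set $t=\lfloor T^{\beta\gamma}\sqrt{\log T}\rfloor$, which is $o(T)$. Regret is at least $(1-t/T)F_t$, so along a subsequence $F_t/T^{\beta\gamma}\to\kappa\in[0,\infty)$. In particular, $F_t/t\to0$.

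Fix $\epsilon\in(0,1/2)$ and $M>1$, and let $u=zT^{-\gamma}$ with $z\in[1/M,M]$. Then $t\delta(u)=O(\sqrt{\log T})$, which is below $h(u)^{1-\epsilon}$ for large $T$. Theorem \ref{thm:general} gives, uniformly in $z$ and in $t'\geq t$,
\[
\Prob(x_{A_{t'}}>zT^{-\gamma})\geq(1-\epsilon)e^{-(1+\epsilon)c\kappa z^\beta}-o(1).
\]
Integrating over $z$ bounds $T^\gamma\E[x_{A_{t'}}]$ from below. The periods $t'\geq t$ have total weight at least $T-t$, and the earlier periods contribute at least $(1-t/T)F_t$. Therefore
\[
\lim\frac{\regret(T,\psi)}{T^{\beta\gamma}}\geq\kappa+(1-\epsilon)\int_{1/M}^Me^{-(1+\epsilon)c\kappa z^\beta}\,dz .
\]
As $M\to\infty$ and $\epsilon\to0$, the right side tends to $\kappa+\Phi(\kappa)$. The lower bound follows from \eqref{eq:kappa}.

\medskip\noindent{\bf Step 2: The screened best of $k$.}
Let $k=\lceil\kappa_*T^{\beta\gamma}\rceil$ and $m=\lceil T^{\gamma/4}\rceil$. Let $\psi$ play posterior samples of the target in Example \ref{ex:screen}, so that $K_1\le K_0\le k$. A given arm is $u$-good and begins with $m$ successes with probability at least $(1-mu)\delta(u)$. Uniformly over $u\le m^{-2}$, it follows that
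\[
\Prob(x_{\At}>u)\le\exp\big(-(1-o(1))\,cku^\beta\big).
\]
At $u=m^{-2}$ this is smaller than every power of $1/T$, and so is $\Prob(x_{\At}>u)$ for all larger $u$. Integrating over $u\in[0,1]$ gives $\E[x_{\At}]\le(1+o(1))\Phi(\kappa_*)T^{-\gamma}$.

The event $\sigma_{\At,1}\le m$ occurs only if no arm passes the screening. So \eqref{eq:Kf} with $f=1$ and $k_0=0$ gives
\[
K_2\le ks_m+T(1-s_m)^k=O(T^{3\beta\gamma/4}),
\]
since $ks_m\asymp T^{3\beta\gamma/4}$. Thus $\sum_{f\le f_T}K_f\le k+f_TK_2=(1+o(1))k$. By \eqref{eq:upper} and \eqref{eq:kappa}, regret is at most $(1+o(1))\rho_\beta V_T$.

\medskip\noindent{\bf Step 3: The best of $k$.}
Let $k\sim\kappa T^{\beta\gamma}$ with $\kappa>0$, and let $\psi$ be Thompson sampling on the first $k$ arms. The target of Example \ref{ex:best} has $\Prob(x_{\At}>u)\le e^{-k\delta(u)}$. By \eqref{eq:prior} and dominated convergence, $\E[x_{\At}]\le(1+o(1))\Phi(\kappa)T^{-\gamma}$ and $\E[x_{\At}^2]=O(T^{-2\gamma})$. We have $K_2\le K_1\le K_0\le k$, and \eqref{eq:K3} gives $f_TK_3=o(T^{\beta\gamma})$. By \eqref{eq:upper},
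\begin{equation}\label{eq:bestk}
\regret(T,\psi)\le\big(2\kappa+\Phi(\kappa)+o(1)\big)\,T^{\beta\gamma}.
\end{equation}
Minimizing over $\kappa$ with \eqref{eq:kappa} completes the proof.\qed

\section{Closing Remarks}
The cost of a satisficing action depends on how long it takes to recognize, as well as on the information it carries. While the agent waits for evidence, probability matching pays to explore the alternatives that the target holds in reserve. In Example \ref{ex:uniform}, this makes the first satisfactory arm asymptotically worse than the best of a fixed set of arms, and it keeps every target a factor of $\sqrt2$ from the benchmark.

Some questions remain. The target that attains $\rho_\beta V_T$ is not parametric. Among parametric targets we have located the best constant only within a factor of $2^\gamma$, which for the uniform prior leaves the range from $\sqrt{4T}$ to $\sqrt{8T}$. For $\beta>1$ we determine the order of regret but no constants. Our lower bounds also concern targets that stay fixed over time, and it would be interesting to know whether a tolerance that changes during learning can remove the iterated logarithm.

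\appendix
\section{Attainability of the Benchmark.}
We check that a form of the two-target algorithm \cite{bonald} has regret at most $(1+o(1))V_T$ for both choices of weights. Let $D=V_T/T$, $m=\lceil D^{-1/2}\rceil$ and $n=\lceil f_T/D\rceil$. Say that arm $a$ \emph{qualifies} if $\sigma_{a,1}>m$ and $\sigma_{a,f_T}>n$. The policy goes through the arms in order and stays with each until it is seen not to qualify.

Let $\pi(x)$ be the probability that an arm with gap $x$ qualifies, and fix $\eta\in(0,1)$. By Chernoff's bound and $mD\to0$, we have $\pi(x)\to1$ uniformly over $x\le(1-\eta)D$. Uniformly over $x\geq(1+\eta)D$, it is smaller than every power of $1/T$. As $\eta$ is arbitrary, an arm qualifies with probability $(1+o(1))\delta(D)$, and a qualifying arm has expected gap $(1+o(1))\bar x(D)$.

For a newly examined arm, the expected number of failures incurred on the event that it is discarded is at most $1+f_Ts_m=1+o(1)$. By Wald's identity, discarded arms cost at most $(1+o(1))/\delta(D)$ in total. The first qualifying arm fails fewer than $f_T$ times in its first $n$ pulls. Given its gap, its later rewards are independent of its selection, so they cost at most $(1+o(1))T\bar x(D)$. The claim follows from \eqref{eq:min} with $L=1$.

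\end{document}
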